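# Recursive Bias Estimation: When and How Fast $L_2$ Boosting Diverges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $L_2$ Boosting of a local average diverges, and at what speed. For every design density on $\mathbb R^d$, we show that Boosting the $K$-nearest neighbor smoother converges for $K\le2$ and, outside an event of exponentially small probability, diverges exponentially for all $3\le K\le cn$. We count the unstable eigenvalues to first order. For the uniform design on an interval, exponential divergence ends at $K=2n/3$. For compactly supported kernels that are not positive definite, we find the exact bandwidth threshold for divergence and the limit law at the threshold. Finally, we compute the variance after a growing number of iterations and locate the iteration at which it blows up.

## 1. Introduction

Nonparametric regression seeks the relation between a covariate and a response without committing to a parametric form. The observations follow the model
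$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
Here the $X_i$ are independent with density $f$ on $\mathbb R^d$. The errors are independent, centered, of variance $\sigma^2>0$, and independent of the design. Two of the oldest estimators of $m$ are the Nadaraya–Watson smoother and the $K$-nearest neighbor smoother. For both, the vector of fitted values is $SY$, with $S$ a stochastic matrix.

The bias of such a smoother can be reduced by smoothing its residuals and adding the result to the fit. One such step is the twicing of Tukey (1977), and its repetition is the $L_2$ Boosting algorithm analyzed by Bühlmann and Yu (2003). Di Marzio and Taylor (2008) showed that positive definite kernels behave well under this iteration. Park, Lee and Ha (2009) showed that a fixed number of steps improves the order of the bias of a kernel smoother and preserves the order of its variance.

The closest work to this one is that of Cornillon, Hengartner and Matzner-Løber (2008), henceforth CHM, who found that the iteration can explode. Their Theorem 3.2 states that a univariate kernel that is not positive definite gives $S$ a negative eigenvalue, with probability tending to one. The proof keeps the bandwidth fixed and produces one eigenvalue of unspecified size. A multivariate version appears in Cornillon et al. (2014). For nearest neighbors, Theorem 3.1 of CHM states that $I-S$ has a singular value above one when $1<K<n$, and divergence is inferred from this. But $S$ is not normal, and the inference is not valid. To our knowledge, it had remained unproved that boosted nearest neighbors diverge.

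In Section 2, we recall how the eigenvalues of $S$ govern the iteration. Section 3 contains the main results, which hold in every dimension and need no regularity of $f$. For nearest neighbors, we prove exponential divergence simultaneously for all $3\le K\le cn$, at a rate bounded below independently of $K$ and $f$. For kernels, we extend the theorem of CHM to vanishing bandwidths, down to the exact threshold below which it fails. In both cases we give the number and size of the unstable eigenvalues.

In Section 4, we compute the variance when the number of iterations grows with $n$. It blows up after a number of steps that is logarithmic in the number of neighbors, with an explicit constant. All proofs are in the Appendix.

## 2. Recursive bias correction

With a convergence factor $0<\mu\le1$, the $k$th boosted smoother is
$$\widehat m_k=[I-(I-\mu S)^k]Y=S\,p_k(S)Y,\qquad p_k(t)=\mu\sum_{j=0}^{k-1}(1-\mu t)^j .$$
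Its prediction at a point $x$ is $\widehat m_k(x)=S(x)^tp_k(S)Y$, where $S(x)$ is the vector of weights of the pilot smoother at $x$. For $b>0$, let
$$\nu(b)=\#\{\text{eigenvalues }\lambda\text{ of }S:\ \operatorname{Re}\lambda<-b\},$$
counted with algebraic multiplicity.

**Lemma 2.1.** *If $\nu(b)\ge1$, then $\limsup_k\|\widehat m_k\|^{1/k}>1+\mu b$ for all $Y$ outside a proper subspace of $\mathbb R^n$. Moreover, for all $m$, $k$ and $\mu$,*
$$\mathbb E\big[\|\widehat m_k-m\|^2\mid X\big]\ \ge\ \sigma^2\,\nu(b)\,\big((1+\mu b)^k-1\big)^2. \tag{2.1}$$
*If the spectrum of $S$ lies in $[0,1]$, then $\|\widehat m_k\|$ grows at most polynomially. If in addition $S$ has no nontrivial Jordan block at zero, then $\widehat m_k$ converges.*

The lemma is standard linear algebra. See Dombry and Esstafa (2020) for the analogous stability criterion as $\mu\to0$. We call $S$ **explosive** if it has an eigenvalue with negative real part. Boosting an explosive smoother diverges exponentially, however small $\mu$ is.

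**Example.** Singular values do not decide the matter. Take the design $\{0,1,3\}$ and $K=2$, each point being its own first neighbor. Then $(I-S)(1,-1,0)^t=(1,-1,\tfrac12)^t$, so $I-S$ has a singular value above one. Yet $S$ has eigenvalues $0,\tfrac12,1$, and $\widehat m_k$ converges. The converse part of Theorem 2.3 of CHM therefore fails for singular values.

## 3. Divergence of classical smoothers

A *kernel* is a bounded, even probability density $W$ on $\mathbb R^d$ with $W(0)>0$. Write $|A|$ for the Lebesgue measure of a set $A$, and put
$$\widehat W(\xi)=\int e^{-2\pi i\xi\cdot z}W(z)\,dz,\qquad \gamma=-\inf\widehat W,\qquad \Lambda(b)=\big|\{\widehat W<-b\}\big| .$$
For $b>0$, the number $\Lambda(b)$ is finite, and it is positive exactly when $b<\gamma$. The condition $\gamma>0$ is the failure of positive definiteness assumed by CHM.

We call $W$ *regular* if it has compact support, is continuous at zero, and satisfies
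$$\int\omega_r(z)\,dz=O(r)\quad\text{as }r\to0,\qquad\text{where }\ \omega_r(z)=\sup_{|v|<r}|W(z+v)-W(z)|.$$
A regular kernel is continuous almost everywhere. The uniform, Epanechnikov, biweight and tricube kernels are regular.

**Nearest neighbor smoother.** Here $S_{ij}=1/K$ if $X_j$ is among the $K$ design points closest to $X_i$ in Euclidean distance, $X_i$ included, and $S_{ij}=0$ otherwise. Ties have probability zero, and all designs below are taken without ties.

The associated kernel is the indicator $W_d$ of the centered ball of volume one. If $r_d$ is its radius, then
$$\widehat W_d(\xi)=g_d(2\pi r_d|\xi|),\qquad g_d(u)=\Gamma(d/2+1)(2/u)^{d/2}J_{d/2}(u).$$
We write $\gamma_d$ and $\Lambda_d$ for the corresponding $\gamma$ and $\Lambda$. Bessel functions change sign, so $\gamma_d>0$. Numerically, $\gamma_1\approx0.217$, $\gamma_2\approx0.132$ and $\gamma_3\approx0.086$.

**Theorem 3.1.** *Let $f$ be any density on $\mathbb R^d$, and let $S$ be the $K$-nearest neighbor smoother.*

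*(i) If $K\le2$, then $\widehat m_k$ converges for every $Y$ and $\mu$.*

*(ii) For every $0<b<\gamma_d$ there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$,*
$$\nu(b)\ge c\,\frac nK\qquad\text{simultaneously for all }3\le K\le cn .$$

*(iii) If $K\to\infty$ and $K/n\to0$, then for every $b>0$,*
$$\frac Kn\,\nu(b)\longrightarrow\Lambda_d(b)\qquad\text{almost surely.}$$

**Remark 1.** By (iii), neither the order $n/K$ nor the constant $\gamma_d$ in (ii) can be improved. The limit does not depend on $f$, and $K$ may grow arbitrarily slowly.

**Remark 2.** Bordenave (2008) obtained level set laws of this form by the method of moments, for symmetric matrices $[W((X_i-X_j)/h)]$ under a uniform design. Rai (2004) studied the spectrum of the random walk on a geometric graph. For nearest neighbors, the eigenvalues need not be real, and bounded $K$ requires a separate construction.

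**Remark 3.** It is not enough for the design distribution to have no atoms. Take $K\ge2$ and any design of distinct points in the middle-half Cantor set. Group the points by the maximal construction intervals that hold fewer than $K$ of them. All points of a group have the same neighbors: the group itself and the closest points of the sibling interval. The nonzero eigenvalues of $S$ are thus those of the induced matrix on groups. This matrix is block triangular when groups are ordered by depth. Its diagonal blocks are scalars in $[0,1]$, or $2\times2$ stochastic matrices of trace at least one. The spectrum of $S$ therefore lies in $[0,1]$.

Some upper bound on $K/n$ is needed in (ii). For the uniform design treated by CHM, we can say exactly where exponential divergence stops.

**Theorem 3.2.** *Let the design be uniform on $[0,1]$, and let $\eta>0$. Almost surely, for all large $n$:*

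*(i) $S$ is explosive for every $3\le K\le(2/3-\eta)n$;*

*(ii) for every $K\ge(2/3+\eta)n$, the spectrum of $S$ lies in $\{0,1-K/n,1\}$, and $\|\widehat m_k\|=O(k)$ as $k\to\infty$.*

*Furthermore, if $(K-2n/3)/\sqrt n\to t\in\mathbb R$, then*
$$P(S\text{ is explosive})\longrightarrow P\big(Z_2+3\sqrt3\,t<\min(Z_1,Z_3)\big),$$
*where $Z_1,Z_2,Z_3$ are independent standard Gaussian variables. At $t=0$ the limit is $1/3$.*

**Kernel smoother.** Now $S=D^{-1}G$, where $G_{ij}=W((X_i-X_j)/h)$ and $D$ is the diagonal matrix of row sums of $G$. The matrix $S$ is similar to the symmetric matrix $D^{-1/2}GD^{-1/2}$. Hence either $G$ is positive semidefinite and $\widehat m_k$ converges, or $S$ is explosive.

Let $\mathcal B_p$ be the set of $(z_2,\dots,z_p)\in\mathbb R^{d(p-1)}$ for which $[W(z_i-z_j)]_{i,j\le p}$, with $z_1=0$, is not positive semidefinite. Define
$$q=\min\{p\ge2:|\mathcal B_p|>0\},\qquad \tau_n=n^qh^{d(q-1)} .$$

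**Theorem 3.3.** *Let $f$ be any density on $\mathbb R^d$ and $W$ any kernel with $\gamma>0$. Then $q$ is finite, and the following hold.*

*(i) There is $h_0>0$ such that $P(S\text{ is explosive})\to1$ for every sequence of bandwidths $h\le h_0$ with $\tau_n\to\infty$.*

*(ii) If $W$ has compact support, $\int f^q<\infty$ and $\tau_n\to\tau\in[0,\infty)$, then $|\mathcal B_q|<\infty$ and*
$$P(S\text{ is explosive})\longrightarrow1-\exp\Big(-\frac{\tau|\mathcal B_q|}{q!}\int f^q\Big).$$

*(iii) Let $W$ be regular, $0<b<\gamma$ and $0<a<|\{f>0\}|\,\Lambda(b)$. There is $c>0$ such that*
$$P\big(\nu(b)\ge a h^{-d}\big)\ge1-e^{-cn}\qquad\text{whenever }h\le c\text{ and }nh^d\ge1/c .$$

*(iv) Let $W$ be regular, and let $f$ have compact support $\Omega$ and be positive almost everywhere on $\Omega$. If $h\to0$ and $nh^d\to\infty$, then $h^d\nu(b)\to|\Omega|\Lambda(b)$ almost surely, for every $b>0$.*

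**Example.** Take $d=1$. For the uniform kernel on $[-1,1]$, three points with consecutive gaps $u,v$ give an indefinite matrix exactly when $u,v\le1<u+v$. Hence $q=3$, and the limit in (ii) is $1-\exp(-\frac\tau2\int f^3)$. The Epanechnikov kernel also has $q=3$, because
$$\det[1-(z_i-z_j)^2]_{i,j\le3}=-2\prod_{i<j}(z_i-z_j)^2 .$$
For both kernels the threshold is $h\asymp n^{-3/2}$. Three-point minors of these kernels were already used in Proposition 3.3 of CHM.

**Remark 4.** The restriction $h\le h_0$ cannot be removed. The kernel proportional to $(1-|z|)\mathbf 1\{|z|\le1/2\}$ has $\gamma>0$, since a bounded density with a nonnegative Fourier transform has a continuous version. But for a design in $[0,1]$ and $h\ge2$, it gives the same $S$ as the triangular kernel, which is positive definite.

## 4. When to stop

On the event of Theorem 3.1(ii), inequality (2.1) gives
$$\frac1n\,\mathbb E\big[\|\widehat m_k-m\|^2\mid X\big]\ge\frac{c\sigma^2}{K}\big((1+\mu b)^k-1\big)^2$$
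for all $m$, $k$, $\mu$ and $3\le K\le cn$. Theorem 3.3(iii) gives the same bound with $nh^d$ in place of $K$. So, whatever the design density, the algorithm must be stopped after logarithmically many steps. The next theorem shows that the variance at a point follows the same time scale, with the same constant.

Fix $\mu$ and a point $x$ with $f(x)>0$. For nearest neighbors, let $N=K$ and $W=W_d$. For a kernel smoother, let $N=nh^df(x)$. Put
$$\rho=1+\mu\gamma,\qquad V_k=\int\big[1-(1-\mu\widehat W(\xi))^k\big]^2d\xi .$$

**Theorem 4.1.** *Consider the nearest neighbor smoother, or a kernel smoother with $W$ regular and $\gamma>0$. Suppose that $f(y)-f(x)=O(|y-x|^\beta)$ as $y\to x$, that $N\to\infty$, and that $N\le n^{1-\delta}$, for some $\beta,\delta>0$. Then there is $a>0$ such that*
$$\max_{1\le k\le N^a}\left|\frac{N\operatorname{Var}(\widehat m_k(x)\mid X)}{\sigma^2V_k}-1\right|\longrightarrow0\quad\text{in probability.}$$

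**Corollary 4.2.** *In this setting, let $k=k_n\le N^a$ and $\eta>0$. In probability, the variance tends to zero if $k\le(1-\eta)\log N/(2\log\rho)$, and to infinity if $k\ge(1+\eta)\log N/(2\log\rho)$.*

*For nearest neighbors, the transition takes a bounded number of steps. With*
$$k^\star=\frac{\log K+\frac12\log\log K}{2\log(1+\mu\gamma_d)},$$
*the variance tends to zero if $k-k^\star\to-\infty$, and to infinity if $k-k^\star\to+\infty$.*

**Remark.** The quantity $V_k$ is the squared norm of a higher order kernel. For $k=2$, the link between that kernel and twicing goes back to Stützle and Mittal (1979). Park, Lee and Ha (2009) bound the variance of the kernel smoother by $O_P(1/N)$ for fixed $k$. Theorem 4.1 gives the exact constant, uniformly in $k$ and well beyond the blow-up.

## 5. Discussion

The advice of CHM against Boosting nearest neighbor smoothers is justified for every design density, once $K\ge3$ and $K/n$ is small. Their conclusion fails for $K=2$, and for the uniform design the growth is at most linear when $K/n$ stays above $2/3$. For kernels that are not positive definite, every vanishing bandwidth with $nh^d\to\infty$ lies above the divergence threshold.

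Two questions are left open. We identified the largest explosive ratio $K/n$ only for the uniform design on an interval. Also, Theorem 4.1 concerns the variance alone. For a rough regression function, the bias may force an earlier stop.

## Appendix

We use the following standard results.

* **Schur's inequality** (Horn and Johnson, 1985). The eigenvalues of a real matrix $A$ satisfy $\sum_j|\lambda_j|^2\le\operatorname{tr}AA^t$.
* **$L_1$ consistency** (Devroye, 1983). For any densities $f$ and $g$, the kernel estimate of $f$ with kernel $g$ has expected $L_1$ error tending to zero as $h\to0$ and $nh^d\to\infty$.
* **Bounded differences** (McDiarmid, 1989). If a function of $n$ independent variables changes by at most $C$ when one variable changes, then each of its two tails at distance $t$ from the mean has probability at most $\exp(-2t^2/(nC^2))$.
* **Poisson approximation** (Arratia, Goldstein and Gordon, 1989, Theorem 1). Let $T=\sum_\alpha I_\alpha$ be a sum of indicators, each independent of the family of those outside a neighborhood $\mathcal N_\alpha\ni\alpha$. Then
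$$|P(T=0)-e^{-\mathbb ET}|\le\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}\mathbb EI_\alpha\,\mathbb EI_{\alpha'}+\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb E[I_\alpha I_{\alpha'}].$$

### Proof of Lemma 2.1

Let $r$ be the spectral radius of $I-\mu S$. If $\nu(b)\ge1$, then $r>1+\mu b$. The vectors $Y$ with $\limsup\|(I-\mu S)^kY\|^{1/k}<r$ form a subspace, which is proper by the spectral radius formula. This proves the first claim.

The risk is at least $\sigma^2\operatorname{tr}AA^t$, with $A=I-(I-\mu S)^k$. Schur's inequality then gives (2.1). The last two claims follow from the Jordan form. ∎

### Two lemmas on typical designs

For nearest neighbors, define $h$ by $h^d=K/n$. Given a design $x_1,\dots,x_n$ and $y\in\mathbb R^d$, let
$$\pi_y=\frac1{nh^d}\sum_i\delta_{(x_i-y)/h}.$$
Enumerate the half-open boxes with rational vertices as $R_1=[0,1)^d,R_2,\dots$. Call the design, together with $h$, *$J$-typical* if
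$$h\le\frac1J\qquad\text{and}\qquad\max_{j\le J}\int\big|\pi_y(R_j)-f(y)|R_j|\big|\,dy\le\frac1J .$$

**Lemma A.1.** *For each $J$ there is $c_J>0$ such that, if $h\le c_J$ and $nh^d\ge1/c_J$, the sample is $J$-typical with probability at least $1-e^{-c_Jn}$.*

*Proof.* The function $y\mapsto\pi_y(R_j)/|R_j|$ is a kernel density estimate. So each of the $J$ integrals has mean at most $1/(2J)$ when $h$ is small and $nh^d$ is large. Moving one point changes the $j$th integral by at most $2|R_j|/n$. Bounded differences give a failure probability at most $Je^{-c'n}$, with $c'>0$ depending only on $J$. Since $n\ge c_J^{-d-1}$, the factor $J$ is absorbed by taking $c_J$ small. ∎

For $p\ge2$, define the local trace
$$t_p(y)=\sum_{i:\,x_i\in y+hR_1}(S^p)_{ii},\qquad\text{so that}\qquad\int t_p(y)\,dy=h^d\operatorname{tr}S^p .$$

**Lemma A.2.** *Consider a deterministic sequence of $J$-typical designs with $J\to\infty$. There is a subsequence along which $\pi_y$ converges vaguely to $f(y)\,dz$ for almost every $y$. At each such $y$ with $f(y)>0$, and for all $p\ge2$,*
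$$t_p(y)\to\int\widehat W^p\quad\text{(regular kernel)},\qquad t_p(y)\to f(y)\int\widehat W_d^{\,p}\quad\text{(nearest neighbors)}.$$

*Proof.* Convergence in $L_1$ and a diagonal extraction give a subsequence along which $\pi_y(R_j)\to f(y)|R_j|$ for all $j$ and almost every $y$. This implies vague convergence.

Fix such a $y$ with $a=f(y)>0$. We have
$$t_p(y)=\int\mathbf 1_{R_1}(z_1)\,s(z_1,z_2)\cdots s(z_p,z_1)\,\pi_y(dz_1)\cdots\pi_y(dz_p),$$
where $s$ is defined as follows.

For a kernel smoother, $s(z,w)=W(z-w)/\int W(z-v)\pi_y(dv)$. The denominator tends to $a$ along every convergent sequence of points $z$, because $W$ is bounded, compactly supported and continuous almost everywhere. It therefore tends to $a$ locally uniformly. Put $s_\infty(u)=W(u)/a$.

For nearest neighbors, $s(z,w)=\mathbf 1\{|z-w|\le r(z)\}$, where $r(z)$ is the smallest radius of a closed ball around $z$ with $\pi_y$-mass at least one. By vague convergence, $r(z)\to a^{-1/d}r_d$ locally uniformly. Put $s_\infty(u)=W_d(a^{1/d}u)$.

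In both cases the integrands are eventually bounded by a fixed constant and supported in a fixed compact set. Moreover, $s(z',w')\to s_\infty(z-w)$ whenever $(z',w')\to(z,w)$ and $z-w$ is a continuity point of $s_\infty$. The extended continuous mapping theorem gives
$$t_p(y)\to a^p\,s_\infty^{*p}(0),$$
where $*p$ denotes the $p$-fold convolution. This equals $W^{*p}(0)$ in the first case and $aW_d^{*p}(0)$ in the second. Fourier inversion, valid because $\widehat W^p$ is integrable, completes the proof. ∎

### Proof of Theorem 3.1

**Part (i).** For $K=1$ we have $S=I$. For $K=2$ we have $S=(I+P)/2$, where $P$ is the matrix of the map sending each point to the closest other point. Step lengths do not increase along an orbit of this map, and there are no ties. Hence all cycles have length two, and $P^n(P^2-I)=0$. The spectrum of $S$ thus lies in $\{0,\frac12,1\}$, with no nontrivial Jordan block at zero. Lemma 2.1 applies.

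**Part (iii).** Work along a subsequence given by Lemma A.2. The entries of $S^p$ lie in $[0,1/K]$, so $0\le t_p(y)\le\pi_y(R_1)$. The upper bound converges to $f$ in $L_1$ and almost everywhere. Generalized dominated convergence gives
$$\frac Kn\operatorname{tr}S^p\to\int\widehat W_d^{\,p},\qquad p\ge2. \tag{A.1}$$
For $p=2$ the limit is $\int W_d^2=1$.

Write the eigenvalues as $\lambda_j=u_j+iv_j$. For every design, $\operatorname{tr}SS^t=n/K$. Schur's inequality therefore yields $\sum|\lambda_j|^2\le n/K$ and
$$2\sum_jv_j^2=\sum_j|\lambda_j|^2-\operatorname{tr}S^2\le\frac nK-\operatorname{tr}S^2=o(n/K).$$
Since $|\lambda_j|\le1$, we have $|\lambda_j^p-u_j^p|\le p|\lambda_j||v_j|$. By Cauchy–Schwarz, (A.1) remains true with $\sum_ju_j^p$ in place of $\operatorname{tr}S^p$.

Thus all moments of the measure $(K/n)\sum_ju_j^2\delta_{u_j}$ on $[-1,1]$ converge. The measure converges weakly to the image of $\widehat W_d(\xi)^2d\xi$ under $\widehat W_d$. This limit has no atoms, because $\widehat W_d$ is real analytic and not constant. Integrating $u^{-2}\mathbf 1\{u<-b\}$ gives $(K/n)\nu(b)\to\Lambda_d(b)$.

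Every sequence of $J$-typical designs with $J\to\infty$ has such a subsequence. Consequently, for each $\epsilon>0$ there is $J$ such that
$$\big|(K/n)\nu(b)-\Lambda_d(b)\big|\le\epsilon\quad\text{for every $J$-typical design.} \tag{A.2}$$
Lemma A.1 and the Borel–Cantelli lemma now give (iii).

**Part (ii).** Apply (A.2) with $\epsilon=\Lambda_d(b)/2$. Lemma A.1 and a union bound prove the claim for all $1/c_J\le K\le c_J^dn$. Only finitely many values of $K$ remain, so we fix one $K\ge3$.

We first note that $\gamma_d\le1/4$. A one-dimensional marginal of $W_d$ is symmetric and unimodal, hence a mixture of uniform laws on centered intervals. So $\widehat W_d$ is an average of values of $\sin u/u$, all of which exceed $-1/4$. It therefore suffices to produce of order $n$ eigenvalues below $-1/4$.

*An unstable configuration.* Let $w_0,w_1,\dots$ be a sequence of period three, with values $\lfloor K/3\rfloor$ or $\lceil K/3\rceil$ and with $w_0+w_1+w_2=K$. For $i=0,\dots,L+1$, place $w_i$ points anywhere in the ball of radius $1/10$ around $(i,0,\dots,0)$.

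For $1\le i\le L$, the neighbors of a point in cluster $i$ are exactly the clusters $i-1,i,i+1$. Cluster $0$ has the same neighbors as cluster $1$, and cluster $L+1$ the same as cluster $L$.

Consider the vectors that are constant on clusters, take equal values on clusters $0$ and $1$, and take equal values on clusters $L$ and $L+1$. They form an invariant subspace. On it, the smoother is similar to a symmetric tridiagonal $L\times L$ matrix. Its off-diagonal entries are $\sqrt{w_iw_{i+1}}/K$. Its diagonal entries are $w_i/K$, with $w_0/K$ added to the first and $w_{L+1}/K$ to the last.

As $L\to\infty$, the Rayleigh quotient of this matrix at the vector $((-1)^i)_i$ tends to
$$\frac{K-2\sum_{i=1}^3\sqrt{w_iw_{i+1}}}{3K}=-\frac13+\frac1{3K}\sum_{i=1}^3\big(\sqrt{w_i}-\sqrt{w_{i+1}}\big)^2\le-\frac13+\frac{2(\sqrt2-1)^2}{9}<-\frac14 .$$
Fix $L$ so large that the configuration has an eigenvalue below $-1/4$.

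*Counting copies.* Shrink and translate the balls to balls $U_0,\dots,U_{L+1}$ lying within distance $1/10$ of the center of the unit cube. Tile $\mathbb R^d$ by cubes of side $n^{-1/d}$. Call a cube *marked* if its copy of $U_i$ holds exactly $w_i$ design points for each $i$, and it holds no other design point.

All neighbors of a point in a marked cube lie in that cube. So $S$ is block triangular with one diagonal block for each marked cube, and $\nu(b)$ is at least the number $Z$ of marked cubes.

Let $y$ be a Lebesgue point of $f$. By the multinomial formula, the probability that the cube containing $y$ is marked tends to
$$e^{-f(y)}\prod_i\frac{(f(y)|U_i|)^{w_i}}{w_i!}.$$
The integral of that probability over $y$ is $\mathbb EZ/n$, so Fatou's lemma gives $\liminf\mathbb EZ/n>0$. Moving one point changes $Z$ by at most two. By bounded differences, $P(Z\ge cn)\ge1-e^{-cn}$ for some $c>0$ and all large $n$. ∎

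### Proof of Theorem 3.2

*Reduction.* The case $K=n$ is a projection, so let $M=n-K\ge1$. Order the design as $x_1<\dots<x_n$, and put $\bar x_t=(x_t+x_{t+K})/2$ for $t\le M$. The neighbors of $x_i$ are $x_{s+1},\dots,x_{s+K}$, where $s=\#\{t:\bar x_t<x_i\}$. Hence
$$K(Sv)_i=\sum_{j\le K}v_j+\sum_{t\le M}(v_{t+K}-v_t)\mathbf 1\{\bar x_t<x_i\}.$$
This is a factorization $KS=EF$. The matrix $F$ sends $v$ to $\big(\sum_{j\le K}v_j,\,(v_{t+K}-v_t)_{t\le M}\big)$. The columns of $E$ are the vector of ones $\mathbf 1$ and the vectors $(\mathbf 1\{\bar x_t<x_i\})_i$. Multiplying in the other order gives
$$FE=\begin{pmatrix}K&*\\0&B\end{pmatrix},\qquad B_{st}=\mathbf 1\{x_s<\bar x_t<x_{s+K}\}.$$
The nonzero eigenvalues of $KS$ are therefore $K$ and those of $B$. The matrix $B$ has ones on its diagonal, and the ones in each row and each column are consecutive.

Almost surely, $\max_i|x_i-i/n|\to0$. So there is $e_n=o(n)$, the same for all $K$, such that
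$$B_{st}=1\ \text{ if }|s-t|<K/2-e_n,\qquad B_{st}=0\ \text{ if }|s-t|>K/2+e_n. \tag{A.3}$$

*The range $K\le0.6n$.* Theorem 3.1(ii) and the Borel–Cantelli lemma cover $3\le K\le cn$. For the rest, it suffices by compactness to treat a subsequence along which $K/n\to\alpha\in(0,0.6]$.

The nonzero eigenvalues of $B/n$ are those of the operator on $L_2[0,1]$ with kernel $B_{\lceil nu\rceil,\lceil nv\rceil}$, extended by zero. By (A.3), it converges in Hilbert–Schmidt norm to the self-adjoint operator with kernel $\mathbf 1\{|u-v|<\alpha/2\}$ on $[0,1-\alpha]^2$.

Since $1-\alpha>\alpha/2$, the interval $(0,1-\alpha)$ contains three points whose two gaps are each below $\alpha/2$ and sum to more than $\alpha/2$. Take the function equal to $1,-1,1$ on intervals of small length $\epsilon$ around them, and zero elsewhere. Its quadratic form is $-\epsilon^2$. The limit operator thus has a negative eigenvalue. An isolated eigenvalue of finite multiplicity persists under small perturbations in norm (Kato, 1966, Section IV.3.5), so $S$ is eventually explosive.

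*The range $K\ge0.6n$.* Let $t_0=\lceil M/2\rceil$. By (A.3), row $t_0$ and column $t_0$ of $B$ consist of ones for large $n$. Since ones are consecutive, $B_{st}=1$ whenever $s,t\le t_0$ or $s,t\ge t_0$. We claim that
$$S\text{ is explosive}\iff B_{1M}=B_{M1}=0. \tag{A.4}$$

Suppose that both corners vanish, and take $s<t<u$. If $t\le t_0$, the principal minor of $B$ on $\{s,t,u\}$ is
$$-(B_{tu}-B_{su})(B_{ut}-B_{us})\le0 .$$
The case $t\ge t_0$ is symmetric. The minor on $\{1,t_0,M\}$ equals $-1$. Hence the coefficient of $z^3$ in $\det(I+zB)$ is negative. If all eigenvalues had nonnegative real part, pairing conjugates in $\prod(1+z\lambda)$ would make every coefficient nonnegative. So $S$ is explosive.

Suppose instead that $B_{M1}=1$; the other case follows by transposition. Then all entries below the diagonal equal one. The matrix $H=\mathbf 1\mathbf 1^t-B$ is supported on $\{s<t_0<t\}$. So $H^2=0$, and the sum $\kappa$ of its entries is at most $M^2/4$. The determinant formula for a rank one update gives
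$$\det(zI-B)=z^M\big(1-M/z+\kappa/z^2\big).$$
All roots are real and nonnegative, which proves (A.4).

*Conclusion.* If $0.6n\le K\le(2/3-\eta)n$, both corners vanish by (A.3). This completes (i).

If $K\ge(2/3+\eta)n$, then $B=\mathbf 1\mathbf 1^t$. The matrix $FE$ has rank two and distinct nonzero eigenvalues $K$ and $M$, so it is diagonalizable. Now $\widehat m_k=K^{-1}E\,p_k(FE/K)FY$, and $|p_k|\le k$ on $[0,1]$. This proves (ii).

Finally, the condition in (A.4) reads
$$x_{K+1}-x_{n-K}<\min\big(x_{n-K}-x_1,\ x_n-x_{K+1}\big).$$
These three lengths are sums of disjoint sets of uniform spacings. Up to a common factor, they are independent gamma variables with shapes $2K+1-n$, $n-K-1$ and $n-K-1$. The first has mean $n/3+2t\sqrt n+o(\sqrt n)$, and the other two have mean $n/3-t\sqrt n+o(\sqrt n)$. All three have variance asymptotic to $n/3$. The central limit theorem gives the stated limit. ∎

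### Proof of Theorem 3.3

*Finiteness of $q$.* This step follows the argument of CHM. As $\gamma>0$, there is a real, continuous, compactly supported $\varphi$ with $\iint\varphi(u)\varphi(v)W(u-v)\,du\,dv<0$. Let the $Z_i$ be independent and uniform on a cube containing its support. By the law of large numbers for $U$-statistics,
$$p^{-2}\sum_{i,j\le p}\varphi(Z_i)\varphi(Z_j)W(Z_i-Z_j)$$
has a negative limit. Hence $|\mathcal B_p|>0$ for some $p$.

*A Poisson limit.* We use the subgraph counting method for sparse geometric graphs (Penrose, 2003, Chapter 3). Call a set of design points *bad* if its principal submatrix of $G$ is not positive semidefinite. Then $S$ is explosive exactly when a bad set exists. Almost surely, every bad set has at least $q$ points.

Fix $L$, and put $A=\{f\le L\}$ and $f_A=f\mathbf 1_A$. Let $T$ count the bad $q$-sets that lie in $A$ and have diameter at most $Lh$. Let $\mathcal B_{q,L}$ consist of the configurations in $\mathcal B_q$ of diameter at most $L$. A given $q$-set is counted with probability
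$$h^{d(q-1)}\int_{\mathcal B_{q,L}}\int f_A(y)\prod_{j=2}^qf_A(y+hz_j)\,dy\,dz=h^{d(q-1)}\big(\theta_L+o(1)\big) \tag{A.5}$$
as $h\to0$, where $\theta_L=|\mathcal B_{q,L}|\int_Af^q$. Here we used the continuity of translations in $L_q$. Note that $\theta_L>0$ for large $L$.

Suppose that $\tau_n\to\tau<\infty$. Then $h\to0$ and $nh^d=(\tau_nh^d)^{1/q}\to0$. Apply the Poisson approximation, with intersecting $q$-sets as neighbors. The first error term is $O(\tau_n^2/n)$. The second is
$$\sum_{j=q+1}^{2q-1}O\big(n^jh^{d(j-1)}\big)=O(\tau_nnh^d).$$
Both tend to zero, so
$$P(T\ge1)\to1-\exp(-\tau\theta_L/q!). \tag{A.6}$$

**Part (i).** Fix $L$ with $\theta_L>0$. Choose $h_0$ so that (A.5) is at least $\theta_Lh^{d(q-1)}/2$ for $h\le h_0$. By passing to subsequences, we may assume that $h$ is bounded away from zero or tends to zero.

In the first case, the $\lfloor n/q\rfloor$ disjoint blocks of $q$ observations are bad independently, each with probability bounded below.

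In the second case, fix $\tau>0$ and apply (A.6) to the first $\lfloor(\tau h^{-d(q-1)})^{1/q}\rfloor$ observations. This number tends to infinity and is eventually at most $n$. Then let $\tau\to\infty$.

**Part (ii).** Let $W$ vanish outside the ball of radius $R$, and join two design points when their distance is at most $Rh$. The matrix $G$ is block diagonal along the components of this graph. By minimality of $q$, almost every configuration in $\mathcal B_q$ is connected at range $R$. So $|\mathcal B_q|<\infty$, and $|\mathcal B_{q,L}|=|\mathcal B_q|$ for $L\ge qR$. Fix such an $L$.

If $S$ is explosive, some component is bad and has at least $q$ points. If also $T=0$, one of two things happens.

1. There is a connected $q$-set with a point outside $A$. By Hölder's inequality, the expected number of these is at most $C\tau_n\|f-f_A\|_q\|f\|_q^{q-1}$, with $C$ independent of $L$.
2. There is a connected $(q+1)$-set inside $A$. The expected number of these is $O(\tau_nnh^d)$, which tends to zero.

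Combine these bounds with (A.6), and let $L\to\infty$.

**Part (iii).** Let $(\lambda_j,\phi_j)$ be an orthonormal eigensystem of $D^{-1/2}GD^{-1/2}$. The powers of this matrix have the same diagonals as those of $S$. Define a positive measure on $[-1,1]$ and a function by
$$\zeta_y=\sum_j\lambda_j^2\Big(\sum_{i:\,x_i\in y+hR_1}\phi_j(i)^2\Big)\delta_{\lambda_j},\qquad\Phi(y)=\int_{u<-b}u^{-2}\,\zeta_y(du).$$
The $p$th moment of $\zeta_y$ is $t_{p+2}(y)$, and $\int\Phi(y)\,dy=h^d\nu(b)$.

Work along a subsequence given by Lemma A.2. For almost every $y$ with $f(y)>0$, the measure $\zeta_y$ converges weakly to the image of $\widehat W^2d\xi$ under $\widehat W$. The limit has no atoms, since $\widehat W$ is analytic and not constant. So $\Phi(y)\to\Lambda(b)$, and Fatou's lemma gives
$$\liminf h^d\nu(b)\ge|\{f>0\}|\,\Lambda(b).$$
As in (A.2), there is then a $J$ such that every $J$-typical design has $h^d\nu(b)\ge a$. Lemma A.1 concludes.

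**Part (iv).** Choose $\epsilon,w>0$ with $W\ge w$ on $[-\epsilon,\epsilon]^d$, and tile $\mathbb R^d$ by cubes of side $\epsilon h$. If the cube of $x_i$ holds $n_i$ points, then $S_{ij}\le\|W\|_\infty/(wn_i)$ for all $j$. So each pair of cubes contributes at most $(\|W\|_\infty/w)^2$ to the sum of products $S_{ij}S_{ji}$ that defines $t_2(y)$. Only boundedly many pairs contribute.

Hence $\Phi\le t_2/b^2$ is uniformly bounded. It also vanishes at distance more than $h\sqrt d$ from $\Omega$. In the argument for (iii), which is valid for every $b>0$, dominated convergence now replaces Fatou's lemma and gives $h^d\nu(b)\to|\Omega|\Lambda(b)$. The almost sure statement follows as for Theorem 3.1(iii). ∎

### Proof of Theorem 4.1

In this proof, define $h$ by $N=nh^df(x)$ for both smoothers, so that $h=O(N^{-\delta/d})$. Put $z_i=(X_i-x)/h$. Choose $R$ such that $W$ vanishes outside the ball of radius $R-1$. Constants do not depend on $n$ or $k$.

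*Step 1: cells.* Let $\ell=N^{-\theta}$, where $0<\theta<1/(3d+2)$ and $\theta(1+\beta)\le\beta\delta/d$. Take a centered cube $Q'$ whose side is of order $1/\ell$ and is a multiple of $2\ell$. Let $Q=2Q'$, and tile $Q$ by small cubes of side $\ell$.

The expected number of $z_i$ in a small cube is
$$N\ell^d\big(1+O((h/\ell)^\beta)\big)=N\ell^d(1+O(\ell)).$$
There are $O(\ell^{-2d})$ small cubes. By Chebyshev's inequality, all the counts equal $N\ell^d(1+O(\ell))$, except on an event of probability $O(N^{-1}\ell^{-3d-2})=o(1)$. We work outside that event.

Divide each small cube into cells of equal volume, one cell $C_i$ for each point $z_i$ that it holds. Then $|C_i|=(1+O(\ell))/N$, and $C_i$ lies within distance $\ell\sqrt d$ of $z_i$. To a vector $u$ supported on these points, associate the function $\tilde u=\sum_iu_i\mathbf 1_{C_i}/|C_i|$. It satisfies
$$\|\tilde u\|_2^2=N(1+O(\ell))\,\|u\|^2. \tag{A.7}$$

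*Step 2: comparison with a convolution.* For $z\in C_i\subset Q'$, let $t(z,w)=S_{ij}/|C_j|$ if $w\in C_j$, and $t(z,w)=0$ if $w\notin Q$. For $z\notin Q'$, let $t(z,w)=W(z-w)$.

Compare sums over points with integrals over cells. For a regular kernel, this gives $\sum_jW(z-z_j)=N(1+O(\ell))$, uniformly over $z\in Q'$. For nearest neighbors, it shows that the distance from $z\in Q'$ to its $K$th closest point is $r_d+O(\ell)$. In both cases,
$$|t(z,w)-W(z-w)|\le e(z-w),\qquad\big|\widetilde{S(x)}-W\big|\le e,$$
where $e(u)=C\omega_{C\ell}(u)+C\ell\,\mathbf 1\{|u|\le R\}$. This function is bounded and $\|e\|_1=O(\ell)$, so $\|e\|_2=O(\ell^{1/2})$. Both $t(z,z+\cdot)$ and $\widetilde{S(x)}$ vanish outside the ball of radius $R$.

On $L_2(\mathbb R^d)$, define $Tg=W*g$ and $(\tilde Tg)(w)=\int g(z)t(z,w)\,dz$. Young's inequality gives $\|\tilde T-T\|=O(\ell)$. Plancherel's theorem gives
$$\|I-\mu T\|=\rho,\qquad\|p_k(T)W\|_2^2=V_k .$$

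If $u$ is supported on points of $Q'$, then $\tilde T\tilde u=\widetilde{S^tu}$. Each application of $\tilde T$ enlarges the support by at most $R$. So, for $k\le c/\ell$ with $c$ small, the vector of weights $u_k=p_k(S^t)S(x)$ satisfies
$$\tilde u_k=p_k(\tilde T)\widetilde{S(x)}.$$
For $j\le k$, a telescoping sum gives
$$\|(I-\mu\tilde T)^j-(I-\mu T)^j\|\le Cj\ell(\rho+C\ell)^{j-1}\le C'j\ell\rho^j .$$
Summing over $j<k$ and using $\|p_k(T)\|\le k\rho^k$, we obtain
$$\|\tilde u_k-p_k(T)W\|_2\le Ck^2\ell^{1/2}\rho^k. \tag{A.8}$$

*Step 3: the relative error.* The function $\widehat W$ is Lipschitz and attains the value $-\gamma$. So $\widehat W\le-\gamma+\gamma/(2k)$ on a ball of radius $c/k$. On that ball, $(1-\mu\widehat W)^k$ is at least $\rho^k/2$ and at least $1+\mu\gamma/2$. Together with the bound on $\|p_k(T)\|$, this yields
$$c\,k^{-d}\rho^{2k}\le V_k\le Ck^2\rho^{2k}. \tag{A.9}$$
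By (A.8) and (A.9),
$$\|\tilde u_k\|_2=V_k^{1/2}\big(1+O(k^{2+d/2}\ell^{1/2})\big).$$
The error tends to zero uniformly over $k\le N^a$ if $a<\theta/(d+4)$. The conditional variance is $\sigma^2\|u_k\|^2$, so (A.7) completes the proof. ∎

### Proof of Corollary 4.2

The first statement follows from Theorem 4.1 and (A.9).

For the second, Bessel's equation gives $g_d''+(d+1)g_d'/u+g_d=0$. At a global minimum of $g_d$ we have $u>0$ and $g_d'=0$, hence $g_d''=\gamma_d>0$. Since $g_d$ vanishes at infinity, there are finitely many such minima. Laplace's method in the radial variable shows that small neighborhoods of the corresponding spheres contribute an amount of exact order $\rho^{2k}k^{-1/2}$ to $V_k$.

Elsewhere, the integrand is at most $k^2\rho_1^{2k}\widehat W_d^2$ for some $\rho_1<\rho$. Thus $V_k\asymp\rho^{2k}k^{-1/2}$. With $s=k-k^\star$, this reads
$$V_k/K\asymp\rho^{2s}(k^\star/k)^{1/2}.$$
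For large $K$, the ratio $k^\star/k$ lies between $(1+|s|)^{-1}$ and $1+|s|$. The conclusion follows from Theorem 4.1. ∎
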